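\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\def\E{\mathbb E}
\def\bX{\boldsymbol X}
\def\bW{\boldsymbol W}
\def\bO{\boldsymbol O}
\def\bu{\boldsymbol u}
\def\bff{\boldsymbol f}
\def\bz{\boldsymbol z}
\def\bx{\boldsymbol x}
\def\ba{\boldsymbol a}
\def\bn{\boldsymbol n}
\def\su{\mathsf u}
\def\as{\alpha_{\rm s}}
\def\ac{\alpha_{\rm cap}}
\def\mmse{{\rm mmse}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\title{When Approximate Message Passing Forgets Its PCA Initialization\\ in Rotationally Invariant Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Approximate Message Passing (AMP) for rank-$1$ estimation in rotationally invariant noise, started from the principal eigenvector (PCA). We ask whether the iteration can keep the correlation with the signal that this initialization gives it. The answer is governed by a second threshold $\alpha_*$ on the signal strength: the reciprocal of the radius of univalence of the inverse Cauchy transform of the noise. It equals the spectral threshold when the free cumulants are non-negative, but it can be larger. For noise eigenvalues uniform on $[-1/2,1/2]$, the two thresholds are $1/\pi$ and $0$. Above $\alpha_*$, for every centered prior, nearly linear denoisers keep AMP close to PCA at all iterations. Below $\alpha_*$, every choice that is nearly but not exactly linear makes the correlation decay exponentially along a subsequence of iterations. For a Gaussian prior, this happens for every nonlinear sequence of single-iterate denoisers, however it is designed. For other priors, we constrain arbitrary denoisers through the free Fisher information of the noise. As applications, we prove a necessary condition for convergence anticipated by Fan, and we establish, with its exact rate, a collapse of AMP observed numerically by Mondelli and Venkataramanan.
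\end{abstract}

\section{Introduction}

We wish to recover a vector $\bu^*\in\mathbb R^n$ from the symmetric matrix
\begin{equation}\label{eq:model}
\bX=\frac{\alpha}{n}\bu^*{\bu^*}^{\sf T}+\bW ,
\end{equation}
where the noise $\bW$ is rotationally invariant. Once $\alpha$ exceeds a spectral threshold $\as$, the principal eigenvector $\bu_{\rm PCA}$ of $\bX$ is correlated with $\bu^*$ \cite{BGN11}. Mondelli and Venkataramanan \cite{MV21} proposed to refine it with the AMP iteration
\begin{equation}\label{eq:amp}
\bu^1=\sqrt n\,\bu_{\rm PCA},\qquad \bff^t=\bX\bu^t-\sum_{i=1}^t{\sf b}_{t,i}\bu^i,\qquad \bu^{t+1}=\su_{t+1}(\bff^t).
\end{equation}
The denoisers $\su_t$ act entrywise, and the coefficients ${\sf b}_{t,i}$ are built from the free cumulants of the noise. Assuming that the cumulants of order at least two are non-negative, they characterized each fixed iterate as $n\to\infty$.

With linear denoisers, \eqref{eq:amp} returns the PCA estimate at every step. One would therefore expect a well-chosen nonlinearity to improve on PCA, and a very mild one to be harmless. However, in one experiment of \cite{MV21} (Figure 2(b), uniform noise eigenvalues), AMP with posterior mean denoisers ends with no correlation at all when $\alpha$ is small, although PCA works for all $\alpha>0$. This is attributed there to a suboptimal choice of denoisers. We ask a more basic question: \emph{when does there exist any nonlinear choice of denoisers under which AMP keeps its correlation with the signal?}

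\paragraph{Main contribution.}
Let $G$ be the Cauchy transform of the noise, and let $1/\alpha_*$ be the radius of the largest disc around $0$ on which $G^{-1}$ is univalent. We show that $\alpha_*$ is a sharp threshold for the stability of PCA under AMP, for every centered prior (Theorems \ref{thm:forget} and \ref{thm:stable}).

Below $\alpha_*$, the loss of correlation goes beyond ordinary instability. An unstable system can often be stabilized by a suitable control, and here the whole infinite sequence of denoisers is at our disposal. We prove that the noise released by one nonlinear step cannot be cancelled in the long run by any later steps. For a Gaussian prior, this rules out every nonlinear sequence of denoisers. For bounded priors and sufficiently weak signals, it rules out all nonlinear sequences of monotone denoisers, and it prevents any nonlinear sequence from converging to a positive accuracy (Theorems \ref{thm:forget} and \ref{thm:any}). For the experiment mentioned above, we prove that the signal-to-noise ratio after $t$ steps is $(\pi\alpha)^{2t+o(t)}$ for all $\alpha\le0.24$ (Theorem \ref{thm:unif}).

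The threshold also explains the role of the assumption on the cumulants in \cite{MV21}: it forces $\alpha_*=\as$. The proof there approximates PCA by a linear AMP, and this approach was expected to extend to all compactly supported noise laws. We show that the linear AMP converges for $\alpha>\alpha_*$ and diverges for $\alpha<\alpha_*$.

\paragraph{Related work.}
The form of AMP in \eqref{eq:amp} goes back to Opper, \c Cakmak and Winther \cite{OCW16}, who also gave a heuristic stability analysis of a related iteration. Fan \cite{Fan22} proved its state evolution and showed that it converges for sufficiently large $\alpha$. The closest antecedent of our work is \cite[Remark 3.3]{Fan22}. It states the belief that convergence requires the $R$-transform series to converge at the fixed point, and that this may need more signal than PCA does. Theorem \ref{thm:any}(a) proves this belief in a stronger form, with univalence in place of convergence.

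Spectral initialization was analyzed for Gaussian noise in \cite{MoV21}, for general noise and large $\alpha$ in \cite{ZWF21}, and for orthogonal AMP in rectangular models in \cite{CLM25}. The suboptimality of \eqref{eq:amp} and better algorithms are studied in \cite{BCMS23,DLM24}. AMP designed for i.i.d.\ matrices is known to diverge on some other matrices \cite{RSFS19}. In our setting, by contrast, the algorithm is matched to the noise and its state evolution holds at every iteration.

We borrow two tools. The first is the reduction of AMP to orthogonal AMP by Liu and Ma \cite{LM24}, which involves the free Appell polynomials of \cite{Ans04}. The second is the optimal divergence-free estimator of \cite{MP17,DLM24}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.}
We write $\langle\bx\rangle$ for the average of the entries of $\bx$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the $L^2$ norm of a random variable. For a function $\phi$ of the noise eigenvalue, $\|\phi\|$ means $\|\phi(\Lambda)\|$. Convergence of vectors means Wasserstein-$2$ convergence, in probability, of the joint empirical law of their entries. Empty products equal $1$.

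\paragraph{Rank-$1$ estimation.}
In \eqref{eq:model}, let $\bW=\bO^{\sf T}{\rm diag}(\boldsymbol\lambda)\bO$, with $\bO$ Haar orthogonal and $\boldsymbol\lambda$ deterministic. We assume that $\boldsymbol\lambda$ converges to a random variable $\Lambda$ whose support $S$ is compact and infinite. We also assume that the extreme entries of $\boldsymbol\lambda$ converge to $a=\min S$ and $b=\max S$. The signal is independent of $\bO$, satisfies $\|\bu^*\|^2=n$, and converges to $U_*$ with $\E U_*=0$ and $\E U_*^2=1$.

Let $G(z)=\E(z-\Lambda)^{-1}$, and let $\kappa_k$ be the free cumulants of $\Lambda$. Near $w=0$, the inverse of $G$ is
\[
K(w)=\frac1w+R(w),\qquad R(w)=\sum_{k\ge1}\kappa_kw^{k-1}.
\]
The free Fisher information of the noise is $J=\frac{4\pi^2}{3}\int p^3$ if $\Lambda$ has a density $p$, and $J=\infty$ otherwise.

\paragraph{PCA.}
Throughout, $\alpha>\as=1/G(b^+)$. Let $\lambda_\alpha>b$ solve $G(\lambda_\alpha)=1/\alpha$. By \cite[Theorems 2.1 and 2.2]{BGN11}, the top eigenvalue of $\bX$ converges to $\lambda_\alpha$. With the appropriate choice of sign, $\bu_{\rm PCA}^{\sf T}\bu^*/\sqrt n$ converges to $m\in(0,1)$, where $m^2=-1/(\alpha^2G'(\lambda_\alpha))$.

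\paragraph{The AMP algorithm.}
The denoisers $\su_2,\su_3,\dots$ are Lipschitz and continuously differentiable. We call the sequence \emph{nonlinear} if at least one of them is not of the form $f\mapsto cf$. The coefficients in \eqref{eq:amp} are
\[
{\sf b}_{t,1}=\tilde\kappa_t\prod_{l=2}^t\langle\su_l'(\bff^{l-1})\rangle,\qquad
{\sf b}_{t,i}=\kappa_{t-i+1}\prod_{l=i+1}^t\langle\su_l'(\bff^{l-1})\rangle\quad(2\le i\le t),
\]
where $\tilde\kappa_1=\lambda_\alpha-\alpha$ and $\tilde\kappa_{t+1}=\alpha(\tilde\kappa_t-\kappa_t)$. Consistent estimates of these constants may be used instead. Whenever the series converges, $\tilde\kappa_t=\sum_{i\ge0}\kappa_{t+i}\alpha^{-i}$, so this is the algorithm of \cite{MV21}. The recursion extends it to every $\alpha>\as$.

\paragraph{State evolution.}
Define the monic polynomials $Q_k$ and the rational functions $T_k$ by
\begin{equation}\label{eq:Q}
Q(w,x)=\sum_{k\ge0}Q_k(x)w^k=\frac1{w(K(w)-x)},\qquad T_0(x)=\frac{\alpha}{\lambda_\alpha-x},\quad T_{k+1}=\alpha(T_k-Q_k).
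\end{equation}
Let $U_*$, $\Lambda$ and a centered Gaussian sequence $(Z_t)$ be independent. Set $F_t=\mu_tU_*+Z_t$, with $\mu_1=\alpha m$. For $t\ge2$, define
\[
U_t=\su_t(F_{t-1}),\qquad \mu_t=\alpha\E\{U_tU_*\},\qquad c_t=\E\{\su_t'(F_{t-1})\},\qquad \bar U_t=U_t-c_tZ_{t-1}.
\]
Write $D_{t,j}=c_{j+1}\cdots c_t$. The covariance of $(Z_t)$ is given recursively by $\sigma_{s,t}=\E\{V_sV_t\}$, where
\begin{equation}\label{eq:V}
V_t=mD_{t,1}T_t(\Lambda)U_*+\sum_{j=2}^tD_{t,j}Q_{t-j+1}(\Lambda)\bar U_j .
\end{equation}

\begin{proposition}[State evolution]\label{prop:se}
For each fixed $t$, the vectors $(\bu^*,\bff^1,\dots,\bff^t)$ converge to $(U_*,F_1,\dots,F_t)$ as $n\to\infty$.
\end{proposition}

This is an adaptation of \cite{LM24}, proved in Appendix \ref{app:se}. Our subject is the behavior, as $t\to\infty$, of the signal-to-noise ratio
\[
\rho_t=\mu_t^2/\sigma_{t,t}\qquad(\rho_t=0\text{ if }\mu_t=0).
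\]
The limiting squared correlation of $\bff^t$ with $\bu^*$ is $\rho_t/(1+\rho_t)$. Nonzero linear denoisers give $\rho_t=\rho_1=m^2/(1-m^2)$ for all $t$.

\section{A Second Threshold for AMP with PCA Initialization}

\subsection{The Threshold}

Let $r_*$ be the largest $r$ such that $K$ extends to an injective holomorphic function on $\{0<|w|<r\}$, and define
\[
\alpha_*=1/r_* .
\]

\begin{proposition}[Properties of the threshold]\label{prop:thr}
\begin{enumerate}
\item[(i)] We have $\max(\as,\sqrt{\kappa_2})\le\alpha_*\le b-a$. Moreover, $\alpha_*=\sqrt{\kappa_2}$ if and only if $\Lambda$ is semicircular.
\item[(ii)] If $\kappa_k\ge0$ for all $k\ge2$, then $\alpha_*=\as$.
\item[(iii)] The threshold $\alpha_*$ is unchanged by $\Lambda\mapsto-\Lambda$. It does not decrease under free additive convolution with a compactly supported law.
\item[(iv)] Let $\Lambda_n$ be finitely supported, with moments converging to those of $\Lambda$. If $\alpha<\alpha_*$, then $\sum_k\kappa_k(\Lambda_n)\alpha^{-k}$ diverges for all large $n$.
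\end{enumerate}
\end{proposition}

By (i), Gaussian noise has the smallest $\alpha_*$ among all laws of a given variance. By (ii) and (iii), adding artificial noise to make the cumulants non-negative \cite[footnote 1]{MV21} never covers any $\alpha<\alpha_*$. By (iv), the series for $\tilde\kappa_t$ cannot be evaluated with empirical cumulants below $\alpha_*$, which is one reason to use the recursion.

\subsection{Loss of Correlation and Stability}

For $L\ge1$, let $\mathcal U_L$ be the class of denoisers with $\su(0)=0$ and $0<\sup\su'\le L\inf\su'$. These are nearly linear when $L$ is close to $1$. Let $h_k$ be the smallest value of $\|P\|$ over monic polynomials $P$ of degree $k$, and set $\ac=\liminf_kh_k^{1/k}$. If $\Lambda$ has a density that is positive almost everywhere on $[a,b]$, then $\ac=(b-a)/4$ by the Erd\H os--Tur\'an criterion \cite[Chapter 4]{ST92}.

We sketch the proofs of the following results in Section \ref{sec:sketch} and give them in full in Appendix \ref{app:main}.

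\begin{theorem}[Loss of correlation]\label{thm:forget}
Consider any nonlinear sequence of denoisers, in one of the following cases.
\begin{enumerate}
\item[(a)] $U_*$ is Gaussian and the denoisers are arbitrary. Set $\Gamma=1$.
\item[(b)] $U_*$ is arbitrary and all the denoisers belong to $\mathcal U_L$. Set $\Gamma=L$.
\item[(c)] $|U_*|\le B$, $J<\infty$, and all the denoisers are non-decreasing. Set $\Gamma=\frac{1+B^2}{2}e^{B^2\alpha^2J/2}$.
\end{enumerate}
Then,
\[
\liminf_{t\to\infty}\rho_t^{1/(2t)}\le\frac{\Gamma\alpha}{\alpha_*},\qquad
\limsup_{t\to\infty}\rho_t^{1/(2t)}\le\frac{\Gamma\alpha}{\ac}.
\]
\end{theorem}

The next theorem shows that $\alpha_*$ is sharp. It also covers the first phase of the artificial AMP of \cite{MV21}, which is defined, for an independent standard Gaussian vector $\bn$, by
\begin{equation}\label{eq:art}
\tilde\bu^1=m\bu^*+\sqrt{1-m^2}\,\bn,\qquad
\tilde\bu^{t+1}=\frac1\alpha\Big(\bX\tilde\bu^t-\sum_{i=1}^t\kappa_{t-i+1}\alpha^{i-t}\tilde\bu^i\Big).
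\end{equation}

\begin{theorem}[Sharpness of the threshold]\label{thm:stable}
\begin{enumerate}
\item[(a)] Let $\alpha>\alpha_*$. There are $L_0>1$ and $C$, depending only on $\alpha$ and the law of $\Lambda$, with the following property. If $L\le L_0$ and all the denoisers belong to $\mathcal U_L$, then $\sup_t|\rho_t-\rho_1|\le C(L-1)$.
\item[(b)] For every $\alpha>\as$, the distance $\|\tilde\bu^{t+1}/\sqrt n-\bu_{\rm PCA}\|$ converges in probability to a constant $d_t$, and $\limsup_td_t^{1/t}=\alpha_*/\alpha$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:forget}(b) and \ref{thm:stable}(a) give a dichotomy that does not depend on the prior. If $\alpha>\alpha_*$, all nearly linear algorithms retain the accuracy of PCA up to a small error. If $\as<\alpha<\alpha_*$ and $L<\alpha_*/\alpha$, the only algorithms in $\mathcal U_L$ with $\inf_t\rho_t>0$ are the exactly linear ones.

\subsection{Arbitrary Priors and Arbitrary Denoisers}

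Let $\mmse(\rho)$ be the minimum mean squared error in estimating $U_*$ from $\sqrt\rho\,U_*+Z$, where $Z$ is an independent standard Gaussian. Define
\[
\delta(\rho)=\frac1{\mmse(\rho)}-1-\rho .
\]
This function vanishes identically for a Gaussian prior. In general, it is non-negative, non-decreasing and continuous on $(0,\infty)$, because $-\mmse'$ is the expected squared posterior variance and so is at least $\mmse^2$. For bounded $U_*$, we have $\mmse(\rho)=1-\rho+O(\rho^2)$, hence $\delta(\rho)=O(\rho^2)$ as $\rho\to0$. See \cite{GWSV11} for these properties of $\mmse$.

\begin{theorem}[Constraints on all denoisers]\label{thm:any}
Consider any nonlinear sequence of denoisers.
\begin{enumerate}
\item[(a)] Suppose that $\mu_t$ has a nonzero finite limit, $\sigma_{t,t}$ is bounded, and $c_t\to c$. Then $|c|\le1/\alpha_*$, and the series $\sum_k\kappa_kc^{k-1}$ converges.
\item[(b)] Suppose that $J<\infty$. Then $\rho_t\le\alpha^2J$ for all $t$. If also $\alpha<\alpha_*$, then $\underline\rho=\liminf_t\rho_t$ and $\overline\rho=\limsup_t\rho_t$ satisfy
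\begin{equation}\label{eq:gap}
\Big(1-\frac{\alpha}{\alpha_*}\Big)^2\underline\rho\;\le\;\delta(\overline\rho)\,\big(\alpha^2J-\underline\rho\big).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) also holds for the independently initialized posterior mean algorithm of \cite{Fan22}, as we explain after its proof. In that case, $c$ is the point at which \cite[Remark 3.3]{Fan22} expects the series to converge.

To interpret (b), take a bounded prior, so that $\delta(\rho)\le C\rho^2$ on $[0,\alpha_*^2J]$. Any positive limit $\rho$ of the sequence $\rho_t$ must then satisfy
\begin{equation}\label{eq:gap2}
(1-\alpha/\alpha_*)^2\le C\rho(\alpha^2J-\rho)\le C\alpha^4J^2/4 .
\end{equation}
Thus, below $\alpha_*$, small positive limits are impossible. When $\alpha$ is small enough to violate \eqref{eq:gap2}, all positive limits are impossible.

\paragraph{Scope of the theorems.}
The limit $n\to\infty$ is taken before $t\to\infty$. The results concern the symmetric model and denoisers that see only the latest iterate. They do not exclude gains from early stopping or from denoisers with memory \cite{ZWF21,DLM24}. When $\ac\le\Gamma\alpha<\alpha_*$, Theorem \ref{thm:forget} gives decay only along a subsequence, and we do not know whether the whole sequence must decay. We also leave stability at $\alpha=\alpha_*$ open.

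\section{Examples}

\paragraph{Marchenko--Pastur noise.}
Let $\bW=\boldsymbol A\boldsymbol A^{\sf T}/n$, where $\boldsymbol A$ is an $n\times\gamma n$ standard Gaussian matrix with $\gamma>1$. All the free cumulants equal $\gamma$, so $\alpha_*=\as=\sqrt\gamma+1$. For the noise $-\bW$, the spectral threshold drops to $\sqrt\gamma-1$, while $\alpha_*$ stays at $\sqrt\gamma+1$. A change of sign therefore opens a window in which PCA succeeds and is unstable under AMP.

\paragraph{Uniform noise.}
Let $\Lambda$ be uniform on $[-1/2,1/2]$. Then $K(w)=\frac12\coth(w/2)$ is a M\"obius function of $e^w$, so $r_*=\pi$. Thus,
\[
\as=0,\qquad \ac=\frac14,\qquad \alpha_*=\frac1\pi,\qquad J=\frac{4\pi^2}{3}.
\]
The series $R$ has radius of convergence $2\pi$, so convergence and univalence lead to different thresholds here. The following result covers the experiment in \cite[Figure 2(b)]{MV21}. It is proved in Appendix \ref{app:unif}.

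\begin{theorem}[Rademacher signal in uniform noise]\label{thm:unif}
Let $\Lambda$ be uniform on $[-1/2,1/2]$ and $U_*$ uniform on $\{-1,1\}$. For the posterior mean denoisers $\su_{t+1}(f)=\tanh(\mu_tf/\sigma_{t,t})$:
\begin{enumerate}
\item[(a)] if $0<\alpha\le0.24$, then $\lim_{t\to\infty}\rho_t^{1/(2t)}=\pi\alpha$;
\item[(b)] if $\alpha>1/\pi$, then $\inf_t\rho_t>0$.
\end{enumerate}
Furthermore, if $0<\alpha\le0.24$, no nonlinear sequence of denoisers makes $\rho_t$ converge to a positive limit.
\end{theorem}

We do not determine the behavior of this algorithm for $0.24<\alpha\le1/\pi\approx0.318$.

\section{Proof Sketch}\label{sec:sketch}

\paragraph{Growth of the noise.}
A nonlinear step creates a component of $\bar U_j$ that is orthogonal to the signal. By \eqref{eq:V}, the later iterations multiply it by $Q_1(\Lambda),Q_2(\Lambda),\dots$, apart from the scalar factors $D_{t,j}$. The generating function \eqref{eq:Q} becomes singular when $K$ does, or when $K(w)$ enters $S$. The first such event occurs at $|w|=r_*$. Hence this component grows like $\alpha_*^t$, while linear steps amplify the signal only like $\alpha^t$.

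\paragraph{No cancellation.}
Later denoisers multiply the generating function by a power series $\xi(w)$ that does not depend on the eigenvalue $x$. If this slowed the growth, a comparison of three eigenvalues would continue $K$ meromorphically to a larger disc. In that disc, $\xi$ would need a zero or a pole wherever $K(w)\in S$. Such points accumulate, so this is impossible (Lemma \ref{lem:cancel}).

\paragraph{Growth of the signal.}
It remains to limit how much a denoiser can amplify the signal relative to its mean slope. For a Gaussian prior, there is no gain at all. In general, a gain requires a nonlinear part of a certain size. This part can be read off from $V_t$ by integrating against the free score of $\Lambda$, so it contributes to the variance at once (Lemma \ref{lem:fisher}). This trade-off gives \eqref{eq:gap}.

{\small
\begin{thebibliography}{BCMS23}
\bibitem[Ans04]{Ans04} M. Anshelevich, \emph{Appell polynomials and their relatives}, Int. Math. Res. Not. (2004).
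\bibitem[BCMS23]{BCMS23} J. Barbier, F. Camilli, M. Mondelli and M. S\'aenz, \emph{Fundamental limits in structured principal component analysis and how to reach them}, Proc. Natl. Acad. Sci. 120 (2023).
\bibitem[BGN11]{BGN11} F. Benaych-Georges and R. R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. 227 (2011).
\bibitem[Bia98]{Bia98} P. Biane, \emph{Processes with free increments}, Math. Z. 227 (1998).
\bibitem[CLM25]{CLM25} H. Chen, S. Liu and J. Ma, \emph{Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models}, arXiv:2512.19334.
\bibitem[DLM24]{DLM24} R. Dudeja, S. Liu and J. Ma, \emph{Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise}, arXiv:2405.18081.
\bibitem[Dur83]{Dur83} P. L. Duren, \emph{Univalent Functions}, Springer, 1983.
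\bibitem[Fan22]{Fan22} Z. Fan, \emph{Approximate message passing algorithms for rotationally invariant matrices}, Ann. Statist. 50 (2022). Numbering as in arXiv:2008.11892.
\bibitem[GWSV11]{GWSV11} D. Guo, Y. Wu, S. Shamai and S. Verd\'u, \emph{Estimation in Gaussian noise: properties of the minimum mean-square error}, IEEE Trans. Inform. Theory 57 (2011).
\bibitem[LM24]{LM24} S. Liu and J. Ma, \emph{Unifying AMP algorithms for rotationally-invariant models}, arXiv:2412.01574.
\bibitem[MP17]{MP17} J. Ma and L. Ping, \emph{Orthogonal AMP}, IEEE Access 5 (2017).
\bibitem[MS17]{MS17} J. A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.
\bibitem[MV21]{MV21} M. Mondelli and R. Venkataramanan, \emph{PCA initialization for approximate message passing in rotationally invariant models}, arXiv:2106.02356.
\bibitem[MoV21]{MoV21} A. Montanari and R. Venkataramanan, \emph{Estimation of low-rank matrices via approximate message passing}, Ann. Statist. 49 (2021).
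\bibitem[O\c CW16]{OCW16} M. Opper, B. \c Cakmak and O. Winther, \emph{A theory of solving TAP equations for Ising models with general invariant random matrices}, J. Phys. A 49 (2016).
\bibitem[RSFS19]{RSFS19} S. Rangan, P. Schniter, A. K. Fletcher and S. Sarkar, \emph{On the convergence of approximate message passing with arbitrary matrices}, IEEE Trans. Inform. Theory 65 (2019).
\bibitem[ST92]{ST92} H. Stahl and V. Totik, \emph{General Orthogonal Polynomials}, Cambridge University Press, 1992.
\bibitem[ZWF21]{ZWF21} X. Zhong, T. Wang and Z. Fan, \emph{Approximate message passing for orthogonally invariant ensembles: multivariate non-linearities and spectral initialization}, arXiv:2110.02318.
\end{thebibliography}
}

\appendix

\section{Univalence and the Free Appell Polynomials}\label{app:free}

We first relate $r_*$ to the growth of the polynomials $Q_k$, and then prove Proposition \ref{prop:thr}.

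\begin{lemma}[Univalence and the support]\label{lem:omit}
Suppose that $K$ is holomorphic on $\{0<|w|<r\}$. Then $K$ is injective there if and only if it takes no value in $S$. In that case $G(K(w))=w$. Moreover, for every $r<r_*$,
\begin{equation}\label{eq:Qup}
\max_{x\in S}|Q_k(x)|\le C_r\,r^{-k}.
\end{equation}
\end{lemma}

\begin{proof}
If $K$ omits $S$, then $G(K(w))=w$ by the identity theorem, so $K$ is injective.

Conversely, let $K$ be injective. Since $K(\bar w)=\overline{K(w)}$, the value $K(w)$ is real exactly when $w$ is real. Hence $G(K(w))=w$ on both open half-discs. For real $w_0\ne0$, the local inverse of $K$ near $K(w_0)$ agrees with $G$ off the real axis and is real on it. By Stieltjes inversion, $K(w_0)\notin S$.

Finally, for $r<r_*$, the continuous function $w(K(w)-x)$ has no zero on the compact set $\{|w|\le r\}\times S$. Cauchy's estimate gives \eqref{eq:Qup}.
\end{proof}

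On $(0,r_*)$, the function $K$ is real, starts from $+\infty$ and omits $S$. It is therefore larger than $b$, and $w=G(K(w))<G(b^+)$. This proves $\alpha_*\ge\as$. It also shows that, for $\alpha>\alpha_*$, we have $K(1/\alpha)=\lambda_\alpha$ and $T_0=Q(1/\alpha,\cdot)$. Hence
\begin{equation}\label{eq:tail}
T_t=\sum_{i\ge0}\alpha^{-i}Q_{t+i}\quad\text{uniformly on }S,\qquad\text{if }\alpha>\alpha_*.
\end{equation}
Next, apply the area theorem \cite[Theorem 2.1]{Dur83} to the function $rK(r/\zeta)$, which is univalent on $|\zeta|>1$, and let $r\uparrow r_*$. We obtain
\begin{equation}\label{eq:area}
\sum_{k\ge1}k\,\kappa_{k+1}^2\,r_*^{2k+2}\le1 .
\end{equation}
In particular $r_*<\infty$, since $\kappa_2>0$.

\begin{lemma}[No cancellation]\label{lem:cancel}
Let $\xi_0,\xi_1,\dots$ be arbitrary real numbers with $\xi_0\ne0$, and let $y_t=\sum_{j=0}^t\xi_jQ_{t-j+1}$. Then
\[
\limsup_{t\to\infty}\|y_t\|^{1/t}\ge\alpha_*,\qquad \liminf_{t\to\infty}\|y_t\|^{1/t}\ge\ac .
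\]
\end{lemma}

\begin{proof}
The polynomial $y_t$ has degree $t+1$ and leading coefficient $\xi_0$. Thus $\|y_t\|\ge|\xi_0|h_{t+1}$, which gives the second claim.

Suppose that the first claim fails. Then $\sum_t\|y_t\|r^t<\infty$ for some $r>r_*$. The set
\[
A=\Big\{x\in S:\sum_t|y_t(x)|r^t<\infty\Big\}
\]
has probability one under the law of $\Lambda$. It is therefore dense in $S$, and infinite. For $x\in A$, the function $Y_x(w)=\sum_ty_t(x)w^{t+1}$ is holomorphic on $\mathbb D=\{|w|<r\}$. With $\xi(w)=\sum_j\xi_jw^j$, we have the identity of formal power series
\begin{equation}\label{eq:Y}
Y_x(w)=\big(Q(w,x)-1\big)\,\xi(w).
\end{equation}
Since $Q(w,x)-1=(x-\kappa_1)w+O(w^2)$, choosing $x\ne\kappa_1$ shows that $\xi$ converges near $0$.

\emph{Step 1: continuation.} For distinct $x_1,x_2,x_3\in A$ and small $w$,
\[
Y_{x_1}-Y_{x_2}=\frac{(x_1-x_2)\,\xi}{w(K-x_1)(K-x_2)},\qquad
\frac{Y_{x_1}-Y_{x_2}}{Y_{x_1}-Y_{x_3}}=\frac{x_1-x_2}{x_1-x_3}\cdot\frac{K-x_3}{K-x_2}.
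\]
The last expression is an invertible M\"obius function of $K$. Hence $K$ extends meromorphically to $\mathbb D$. By the first identity, so does $\xi$. Therefore, throughout $\mathbb D$,
\begin{equation}\label{eq:Yid}
w(K-x)(Y_x+\xi)=\xi\qquad\text{for all }x\in A .
\end{equation}

\emph{Step 2: the continuation omits $S$.} Let $\mathcal Z$ be the set of zeros and poles of $\xi$. Since $\xi(0)\ne0$, this set has no accumulation point in $\mathbb D$. By \eqref{eq:Yid}, $K^{-1}(A)\subset\mathcal Z$. As $K$ is an open map and $A$ is dense in $S$, it follows that $K^{-1}(S)\subset\mathcal Z$.

If $K(w_0)$ were a non-isolated point of $S$, openness would make $K^{-1}(S)$ accumulate at $w_0$. So $K$ takes no such value. On the connected set $\mathbb D\setminus K^{-1}(S)$, the identity theorem gives $G(K(w))=w$, with $G(\infty)=0$. Thus $K$ has no pole other than $0$. Nor can $K(w_0)$ be an isolated point of $S$, since $G$ has a pole at such a point.

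We conclude that $K$ is holomorphic on $\{0<|w|<r\}$ and omits $S$. By Lemma \ref{lem:omit}, $r\le r_*$, a contradiction.
\end{proof}

Taking $\xi=(1,0,0,\dots)$ and using \eqref{eq:Qup}, we obtain
\begin{equation}\label{eq:Qrate}
\limsup_{k\to\infty}\|Q_k\|^{1/k}=\alpha_* .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:thr}]
(i) We have shown that $\alpha_*\ge\as$. By \eqref{eq:area}, $\alpha_*^2\ge\kappa_2$, and equality forces $\kappa_k=0$ for $k\ge3$. Conversely, $1/w+\kappa_1+\kappa_2w$ is injective for $|w|<1/\sqrt{\kappa_2}$.

For the upper bound, shift $\Lambda$ so that $S\subset[-d,d]$ with $d=(b-a)/2$. This changes $K$ only by a constant. On $|\zeta|<1/d$, the function $g(\zeta)=G(1/\zeta)$ satisfies
\[
{\rm Re}\,\frac{g(\zeta)}{\zeta}=\E\,{\rm Re}\,\frac1{1-\Lambda\zeta}>\frac12 .
\]
So $g$ has a single zero, which is simple, and $|g(\zeta)|\ge|\zeta|/2$. By Rouch\'e's theorem, $g$ takes each value $w$ with $|w|<1/(2d)$ exactly once. Hence $K=1/g^{-1}$ is injective for $0<|w|<1/(b-a)$.

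(ii) The function $R$ continues analytically along $[0,1/\as)$, because $G'<0$ on $(b,\infty)$. By Pringsheim's theorem, its series has radius of convergence at least $1/\as$. For distinct nonzero $w,v$ with $|w|,|v|\le r<1/\as$, non-negativity of the cumulants gives
\[
\Big|1+wv\frac{K(w)-K(v)}{w-v}\Big|=\Big|wv\frac{R(w)-R(v)}{w-v}\Big|\le r^2R'(r)=1+r^2K'(r)<1 .
\]
Thus $K(w)\ne K(v)$, and $r_*\ge1/\as$.

(iii) The sign change replaces $K(w)$ by $-K(-w)$. Now let $x,y$ be free bounded self-adjoint variables, with $x$ distributed as $\Lambda$. By subordination \cite{Bia98}, the conditional expectation of $(z-x-y)^{-1}$ given $x$ equals $(\omega(z)-x)^{-1}$, where $G_{x+y}=G_x\circ\omega$. For small $w$ and $z=K_{x+y}(w)$, we have $\omega(z)=K_x(w)$. Comparing coefficients in \eqref{eq:Q}, we see that $Q_k^{x}(x)$ is the conditional expectation of $Q_k^{x+y}(x+y)$. Conditional expectations contract $L^2$, so the claim follows from \eqref{eq:Qrate} for $x$ and \eqref{eq:Qup} for $x+y$.

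(iv) Suppose that the series converges for infinitely many $n$. For these $n$, the function $K_n$ is holomorphic on $\{0<|w|<1/\alpha\}$. Since $G_n$ is rational, $G_n(K_n(w))=w$ on this whole set, so $K_n$ is injective. The area theorem gives $|\kappa_k(\Lambda_n)|\le\alpha^k$ for $k\ge2$. Hence $K_n\to K$ locally uniformly, and $K$ is injective by Hurwitz's theorem. Thus $\alpha\ge\alpha_*$.
\end{proof}

\section{Proof of Proposition \ref{prop:se}}\label{app:se}

Write $\phi^\circ(\bW)=\phi(\bW)-n^{-1}{\rm tr}\,\phi(\bW)\,\boldsymbol I$. We use the following state evolution for orthogonal AMP \cite[Theorem 1]{LM24}. Let $\bar\bx_1$ and the side information $\ba$ be independent of $\bO$ and converge jointly to $(\bar X_1,A)$. For continuous $\phi_i$ and Lipschitz, continuously differentiable $g_i$, set
\[
\bx_i=\phi_i^\circ(\bW)\bar\bx_i,\qquad
\bar\bx_{i+1}=g_{i+1}(\bx_1,\dots,\bx_i;\ba)-\sum_{l\le i}\langle\partial_lg_{i+1}\rangle\,\bx_l .
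\]
Then $(\bx_1,\dots,\bx_i,\ba)$ converges to $(X_1,\dots,X_i,A)$. The $X_l$ are centered and jointly Gaussian, independent of $(\bar X_1,A)$, and satisfy $\E\{X_iX_l\}={\rm Cov}(\phi_i(\Lambda),\phi_l(\Lambda))\,\E\{\bar X_i\bar X_l\}$. Here $\bar X_{i+1}=g_{i+1}(X_1,\dots,X_i;A)-\sum_l\E\{\partial_lg_{i+1}\}X_l$.

\paragraph{Algebraic identities.}
Since $\E Q(w,\Lambda)=G(K(w))/w=1$ and $\E T_0(\Lambda)=1$, the variables $Q_k(\Lambda)$ and $T_k(\Lambda)$ are centered for $k\ge1$. Moreover, for $t\ge1$,
\begin{equation}\label{eq:rec}
Q_t=xQ_{t-1}-\sum_{i=1}^t\kappa_{t-i+1}Q_{i-1},\qquad
T_t=xT_{t-1}-\tilde\kappa_tT_0-\sum_{i=2}^t\kappa_{t-i+1}T_{i-1}.
\end{equation}
The first identity follows from $(1+wR(w)-wx)Q(w,x)=1$. Let $T_t^\dagger$ be the right side of the second. Then $T_1^\dagger=(x-\lambda_\alpha+\alpha)T_0=T_1$. Substituting $T_k=\alpha(T_{k-1}-Q_{k-1})$ and $\tilde\kappa_{t+1}=\alpha(\tilde\kappa_t-\kappa_t)$ gives $T_{t+1}^\dagger=\alpha(T_t^\dagger-Q_t)$. Hence $T_t^\dagger=T_t$ for all $t$.

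\paragraph{An auxiliary iteration.}
Modify $T_0$ outside a neighborhood of $[a,b]$ so that it is continuous on $\mathbb R$. Define
\begin{align*}
\hat\bz^t&=mD_{t,1}T_t^\circ(\bW)\bu^*+\sum_{j=2}^tD_{t,j}Q^\circ_{t-j+1}(\bW)\bar\bu^j,\qquad \hat\bff^t=\mu_t\bu^*+\hat\bz^t,\\
\bar\bu^{t+1}&=\su_{t+1}(\hat\bff^t)-\langle\su_{t+1}'(\hat\bff^t)\rangle\,\hat\bz^t .
\end{align*}
Fix a horizon $\tau$. List the vectors $T_k^\circ(\bW)\bu^*$ for $1\le k\le\tau$, then $Q_k^\circ(\bW)\bar\bu^2$ for $1\le k\le\tau$, then $Q_k^\circ(\bW)\bar\bu^3$, and so on. Each $\hat\bz^t$ is a fixed linear combination of vectors listed before those involving $\bar\bu^{t+1}$. By the chain rule, the list is an orthogonal AMP sequence with side information $\bu^*$. The quoted theorem and induction on $t$ show that $(\bu^*,\hat\bff^1,\dots,\hat\bff^\tau)$ converges to $(U_*,F_1,\dots,F_\tau)$, with the covariance given by \eqref{eq:V}.

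\paragraph{Comparison with AMP.}
Write $\bx\approx\bx'$ if $\|\bx-\bx'\|^2/n\to0$ in probability. We show by induction that $\bff^t\approx\hat\bff^t$. If $\lambda_1$ is the top eigenvalue of $\bX$, the eigenvector equation gives
\[
\bu^1=\frac{\bu_{\rm PCA}^{\sf T}\bu^*}{\sqrt n}\,\alpha(\lambda_1\boldsymbol I-\bW)^{-1}\bu^*\approx mT_0(\bW)\bu^* .
\]
Assume that $\bff^i\approx\hat\bff^i$ for $i<t$. For $2\le i\le t$, the function $\su_i'$ is bounded and continuous. Hence $\langle\su_i'(\bff^{i-1})\rangle\to c_i$ and $\bu^i\approx\bar\bu^i+c_i\hat\bz^{i-1}$. The subtracted traces tend to $0$, so
\begin{equation}\label{eq:urep}
\bu^i\approx mD_{i,1}T_{i-1}(\bW)\bu^*+\sum_{j=2}^iD_{i,j}Q_{i-j}(\bW)\bar\bu^j,\qquad1\le i\le t .
\end{equation}
Also, $\bX\bu^t\approx\mu_t\bu^*+\bW\bu^t$. Insert \eqref{eq:urep} into $\bW\bu^t-\sum_i{\sf b}_{t,i}\bu^i$, and use $D_{t,i}D_{i,j}=D_{t,j}$. By \eqref{eq:rec}, the coefficient of $mD_{t,1}\bu^*$ is $T_t(\bW)$, and that of $D_{t,j}\bar\bu^j$ is $Q_{t-j+1}(\bW)$. Hence $\bff^t\approx\hat\bff^t$. \qed

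\paragraph{Independent initialization.}
Suppose instead that $(\bu^1,\bu^*)$ is independent of $\bO$ and converges to $(U_1,U_*)$, and that $\tilde\kappa_t$ is replaced by $\kappa_t$. Set $\bar\bu^1=\bu^1$ and $\bar U_1=U_1$. The same argument, using only the first identity in \eqref{eq:rec}, gives the representation of \cite{LM24}:
\begin{equation}\label{eq:indep}
\bu^t\approx\sum_{j=1}^tD_{t,j}Q_{t-j}(\bW)\bar\bu^j,\qquad V_t=\sum_{j=1}^tD_{t,j}Q_{t-j+1}(\Lambda)\bar U_j .
\end{equation}

\section{Proofs of Theorems \ref{thm:forget}--\ref{thm:any}}\label{app:main}

In Appendix \ref{app:bounds}, we prove two lower bounds on the variance $\sigma_{t,t}$. The three theorems are then proved in turn.

\subsection{Two Lower Bounds on the Variance}\label{app:bounds}

If $\mu_t=0$, then $F_t$ is independent of $U_*$, and $\mu_{t+1}=0$ because $\E U_*=0$. In this case, $\rho_s=0$ for all $s\ge t$, and the asymptotic claims of Theorems \ref{thm:forget} and \ref{thm:any} hold trivially.

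If $\mu_t\ne0$, then $\sigma_{t,t}>0$. Indeed, $T_t$ has a pole, so $T_t,Q_1,\dots,Q_{t-1}$ are linearly independent on the infinite set $S$. This settles $t=1$. For $t\ge2$, the coefficient $\bar U_t$ of $Q_1$ in \eqref{eq:V} is nonzero, since $\E\{\bar U_tU_*\}=\mu_t/\alpha$.

When all the $\mu_t$ are nonzero, define
\begin{equation}\label{eq:theta}
\theta_t=\frac{\alpha c_t\mu_{t-1}}{\mu_t},\qquad\text{so that}\qquad
D_{t,j}=\alpha^{j-t}\,\frac{\mu_t}{\mu_j}\,\theta_{j+1}\cdots\theta_t .
\end{equation}
Linear denoisers have $\theta_t=1$. Let $\Pi$ be the $L^2$ projection onto the orthogonal complement of $U_*$. Set $N_t=U_t-c_tF_{t-1}$, and note that $\Pi\bar U_t=\Pi N_t$.

\begin{lemma}[Long-run bound]\label{lem:growth}
Let the sequence of denoisers be nonlinear. Suppose that $\mu_t\ne0$ for all $t$, and $c_t\ne0$ for all large $t$. Then there is $t_0$ such that the products $\Theta_t=|\theta_{t_0+1}\cdots\theta_t|$ are nonzero and
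\[
\liminf_{t\to\infty}\big(\Theta_t\sqrt{\rho_t}\big)^{1/t}\le\frac{\alpha}{\alpha_*},\qquad
\limsup_{t\to\infty}\big(\Theta_t\sqrt{\rho_t}\big)^{1/t}\le\frac{\alpha}{\ac}.
\]
\end{lemma}

\begin{proof}
If no $c_t$ vanishes, let $t_0$ be the first index with a nonlinear denoiser. Otherwise, let $t_0$ be the last index with $c_{t_0}=0$. In the latter case too, $\su_{t_0}$ is not linear, since $\mu_{t_0}\ne0$.

We claim that $\Pi\bar U_{t_0}\ne0$. If not, $N_{t_0}=\eta U_*$ for a constant $\eta$. Since $\sigma_{t_0-1,t_0-1}>0$, the law of $(U_*,F_{t_0-1})$ has the same null sets as the product of the law of $U_*$ and Lebesgue measure. Thus $\su_{t_0}(f)-c_{t_0}f=\eta u$ for almost all $(u,f)$ under this product measure. As $U_*$ is not constant, $\eta=0$. Then $\su_{t_0}$ is linear, a contradiction.

Let $\Psi=\Pi\bar U_{t_0}/\|\Pi\bar U_{t_0}\|$ and $\xi_j=\E\{\bar U_{t_0+j}\Psi\}/D_{t_0+j,t_0}$, so that $\xi_0\ne0$. Take $t\ge t_0$. In \eqref{eq:V}, the first term and the terms with $j<t_0$ either vanish or have the form $\phi(\Lambda)U_*$. Hence $\E\{V_t\Psi\mid\Lambda\}=D_{t,t_0}\,y_{t-t_0}(\Lambda)$, with $y_t$ as in Lemma \ref{lem:cancel}. By the Cauchy--Schwarz inequality,
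\begin{equation}\label{eq:low}
\sqrt{\sigma_{t,t}}\ge|D_{t,t_0}|\,\|y_{t-t_0}\| .
\end{equation}
By \eqref{eq:theta}, this reads $\Theta_t\sqrt{\rho_t}\le|\mu_{t_0}|\,\alpha^{t-t_0}/\|y_{t-t_0}\|$. Lemma \ref{lem:cancel} completes the proof.
\end{proof}

\begin{lemma}[One-step bound]\label{lem:fisher}
Let $J<\infty$, and set $\bar U_1=mU_*$. For arbitrary denoisers and all $t\ge1$, we have $\|\bar U_t\|^2\le J\sigma_{t,t}$. In particular, $\rho_t\le\alpha^2J$.
\end{lemma}

\begin{proof}
Let $\ell(x)=2\,{\rm p.v.}\!\int p(y)(x-y)^{-1}{\rm d}y$ be the free score, and let $\Lambda'$ be an independent copy of $\Lambda$. By \cite[Section 8.1]{MS17}, $\|\ell\|^2=J$ and
\[
\E\{\ell(\Lambda)\phi(\Lambda)\}=\E\,\frac{\phi(\Lambda)-\phi(\Lambda')}{\Lambda-\Lambda'}
\]
for polynomials $\phi$. By approximation, this holds for all $\phi\in C^1([a,b])$.

The difference quotient of $Q(w,\cdot)$ is $wQ(w,x)Q(w,x')$, and that of $T_0$ is $T_0(x)T_0(x')/\alpha$. Thus $\E\{\ell\,Q(w,\cdot)\}=w$ and $\E\{\ell\,T_0\}=1/\alpha$. The first identity shows that $\E\{\ell\,Q_k\}$ is $1$ for $k=1$ and $0$ otherwise. The recursion in \eqref{eq:Q} then gives $\E\{\ell\,T_1\}=1$ and $\E\{\ell\,T_k\}=0$ for $k\ge2$.

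Consequently, averaging $\ell(\Lambda)V_t$ over $\Lambda$ alone yields exactly $\bar U_t$. The Cauchy--Schwarz inequality gives the first claim. The second follows from $|\mu_t|=\alpha|\E\{\bar U_tU_*\}|\le\alpha\|\bar U_t\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:forget}}

We may assume that all the $\mu_t$ are nonzero. By Lemma \ref{lem:growth}, it suffices to prove that $\theta_t\ge1/\Gamma$ for all $t\ge2$. Write $\su=\su_t$. After rescaling its argument, which does not affect $\theta_t$, we may take $F_{t-1}=F=\mu U_*+Z$, with $Z$ standard Gaussian and $\mu^2=\rho_{t-1}$.

In case (a), Stein's lemma gives $\E\{\su(F)U_*\}=\mu\E\{\su'(F)\}$, so $\theta_t=1$.

For the other cases, $\E\{\su(Z)U_*\}=0$ implies that
\begin{equation}\label{eq:slope}
\E\{\su(F)U_*\}=\mu I,\qquad I=\int_0^1\E\{U_*^2\,\su'(Z+s\mu U_*)\}\,{\rm d}s,\qquad \theta_t=\frac{\E\{\su'(F)\}}{I}.
\end{equation}
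In case (b), both $I$ and $\E\{\su'(F)\}$ lie between $\inf\su'$ and $\sup\su'$. Hence $1/L\le\theta_t\le L$.

In case (c), we have $I>0$, since $\su'\ge0$ and $\mu_t\neq0$. Let $M(z)=\E e^{\mu zU_*}$, which is at least $1$ by Jensen's inequality. A Gaussian change of measure gives
\[
\E\{\su'(F)\}=\E\{\su'(Z)e^{\mu ZU_*-\mu^2U_*^2/2}\}\ge e^{-\mu^2B^2/2}\,\E\{\su'(Z)M(Z)\}.
\]
The same change of measure, with the bound $\int_0^1e^{sv}{\rm d}s\le(1+e^v)/2$, gives
\[
I\le\tfrac12\E\{\su'(Z)U_*^2(1+e^{\mu ZU_*})\}\le\tfrac{1+B^2}{2}\,\E\{\su'(Z)M(Z)\}.
\]
Since $\mu^2\le\alpha^2J$ by Lemma \ref{lem:fisher}, we obtain $\theta_t\ge1/\Gamma$. \qed

\subsection{Proof of Theorem \ref{thm:stable}}

(a) By \eqref{eq:slope}, all the $\mu_t$ are positive and $1/L\le\theta_t\le L$. Put $v_t=V_t/\mu_t$, so that $\rho_t=\|v_t\|^{-2}$. Let $H_j=\alpha\bar U_j/\mu_j$ for $j\ge2$, and set $H_j=U_*$ and $\theta_j=1$ for $j\le1$. Since $\alpha>\alpha_*$, we can combine \eqref{eq:V}, \eqref{eq:tail} and \eqref{eq:theta} to obtain
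\begin{equation}\label{eq:v}
v_t=\sum_{k\ge1}\alpha^{-k}\,(\theta_{t-k+2}\cdots\theta_t)\,Q_k(\Lambda)\,H_{t-k+1}.
\end{equation}
The product has $k-1$ factors. It is therefore at most $L^{k-1}$, and differs from $1$ by at most $L^{k-1}-1$.

For $j\ge2$, we have $\su_j(0)=0$ and $|\su_j'-c_j|\le(L-1)c_j$. Thus $|N_j|\le(L-1)c_j|F_{j-1}|$, and
\[
\|H_j-U_*\|=\frac{\alpha\|\Pi N_j\|}{\mu_j}\le(L-1)\,\theta_j\,\frac{\|F_{j-1}\|}{\mu_{j-1}}\le L(L-1)(1+\|v_{j-1}\|).
\]
By \eqref{eq:Qup}, the power series $\Phi(L)=\sum_{k\ge1}\alpha^{-k}L^{k-1}\|Q_k\|$ converges for $L<\alpha/\alpha_*$. Subtracting \eqref{eq:v} at time $1$ from \eqref{eq:v} at time $t$ gives
\[
\|v_t-v_1\|\le\Phi(L)-\Phi(1)+L(L-1)\Phi(L)\Big(1+\|v_1\|+\max_{j<t}\|v_j-v_1\|\Big).
\]
For $L$ close to $1$, we have $L(L-1)\Phi(L)\le1/2$. Induction on $t$ then yields $\sup_t\|v_t-v_1\|=O(L-1)$. Since $\|v_1\|>0$, the claim follows.

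(b) The iteration \eqref{eq:art} is AMP with an independent initialization and $\su_t(f)=f/\alpha$. Here $\mu_t=\alpha m$, and $\bar\bu^j=m\bu^*$ for $j\ge2$. By \eqref{eq:indep},
\[
\tilde\bu^{t+1}\approx m\sum_{k=0}^t\alpha^{-k}Q_k(\bW)\bu^*+\sqrt{1-m^2}\,\alpha^{-t}Q_t(\bW)\bn .
\]
Recall that $\sqrt n\,\bu_{\rm PCA}\approx mT_0(\bW)\bu^*$. The vectors $\bu^*$ and $\bn$ are asymptotically orthogonal and independent of $\bO$. Hence
\[
d_t^2=m^2\Big\|T_0-\sum_{k=0}^t\alpha^{-k}Q_k\Big\|^2+(1-m^2)\,\alpha^{-2t}\|Q_t\|^2 .
\]
The second term and \eqref{eq:Qrate} give $\limsup_td_t^{1/t}\ge\alpha_*/\alpha$. For the reverse inequality, apply \eqref{eq:Qup} to both terms. If $\alpha>\alpha_*$, the first term is the tail of a convergent series, by \eqref{eq:tail}. If $\alpha\le\alpha_*$, the triangle inequality suffices. \qed

\subsection{Proof of Theorem \ref{thm:any}}

(a) We may assume that $c\ne0$. All the $\mu_t$ are nonzero, $\liminf_t\rho_t>0$, and $\theta_t\to\alpha c$. Lemma \ref{lem:growth} gives $\alpha|c|\le\alpha/\alpha_*$, that is, $|c|\le r_*$.

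The series converges if $|c|<r_*$. Suppose that $c=\pm r_*$. Along the real segment from $0$ to $c$, the function $K$ moves monotonically towards $[a,b]$ without reaching it, so it has a finite limit at $c$. Thus the series is Abel summable. By Fej\'er's Tauberian theorem, an Abel summable series $\sum_kx_k$ with $\sum_kkx_k^2<\infty$ converges. The last condition holds by \eqref{eq:area}.

For the algorithm of \cite{Fan22}, all the $c_t$ are positive and $V_t$ is given by \eqref{eq:indep}. Then \eqref{eq:low} holds with $t_0=1$ and $\Psi=U_1/\|U_1\|$, whether or not the prior is centered. The rest of the argument is unchanged.

(b) The first claim is in Lemma \ref{lem:fisher}. To prove \eqref{eq:gap}, we may assume that $\underline\rho>0$, so that all the $\mu_t$ are nonzero. Then
\begin{equation}\label{eq:thetalow}
\liminf_{t\to\infty}|\theta_t|\le\alpha/\alpha_* .
\end{equation}
This is clear if $c_t=0$ infinitely often, and it follows from Lemma \ref{lem:growth} otherwise.

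Let $\eta=\E\{N_tU_*\}=\mu_t(1-\theta_t)/\alpha$. We claim that
\begin{equation}\label{eq:df}
\eta^2\le\delta(\rho_{t-1})\,\|\Pi N_t\|^2 .
\end{equation}
This is the divergence-free bound of \cite{MP17}, and we include its proof. Rescale so that $F_{t-1}=F=\mu U_*+Z$, with $Z$ standard Gaussian and $\mu^2=\rho=\rho_{t-1}$. Put $\varepsilon=\mmse(\rho)$, $\hat U=\E\{U_*|F\}$ and $\hat Z=\E\{Z|F\}$. Since $Z-\hat Z=-\mu(U_*-\hat U)$,
\[
\E\hat U^2=1-\varepsilon,\qquad \E\hat Z^2=1-\rho\varepsilon>0,\qquad \E\{\hat U\hat Z\}=\mu\varepsilon .
\]
The variable $N_t$ is a function of $F$, and $\E\{N_t\hat Z\}=\E\{N_tZ\}=0$ by Stein's lemma. So, in $\eta=\E\{N_t\hat U\}$, we may replace $\hat U$ by its component orthogonal to $\hat Z$. This gives
\[
\eta^2\le\|N_t\|^2\Big(1-\varepsilon-\frac{\rho\varepsilon^2}{1-\rho\varepsilon}\Big)=\|N_t\|^2\frac{\delta(\rho)}{1+\delta(\rho)}.
\]
As $\|N_t\|^2=\eta^2+\|\Pi N_t\|^2$, the claim \eqref{eq:df} follows.

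By Lemma \ref{lem:fisher}, $\|\Pi N_t\|^2=\|\bar U_t\|^2-\mu_t^2/\alpha^2\le J\sigma_{t,t}-\mu_t^2/\alpha^2$. Inserting this into \eqref{eq:df}, we obtain
\[
(1-\theta_t)^2\le\delta(\rho_{t-1})\Big(\frac{\alpha^2J}{\rho_t}-1\Big).
\]
By \eqref{eq:thetalow}, the limit superior of the left side is at least $(1-\alpha/\alpha_*)^2$. That of the right side is at most $\delta(\overline\rho)(\alpha^2J/\underline\rho-1)$. This proves \eqref{eq:gap}. \qed

\section{Proof of Theorem \ref{thm:unif}}\label{app:unif}

\paragraph{Scalar estimates.}
For the Rademacher prior, $\mmse(\rho)=e^{-\rho/2}\,\E\{1/\cosh(\sqrt\rho Z)\}$. Since $\cosh x\le e^{x^2/2}$,
\[
\mmse(\rho)\ge e^{-\rho/2}(1+\rho)^{-1/2}\ge1-\rho .
\]
The function
\[
\frac{(1+\rho+\rho^2/3)^2-(1+\rho)e^\rho}{\rho^2}=\frac16-\frac{7}{72}\rho^2-\sum_{k\ge5}\frac{k+1}{k!}\rho^{k-2}
\]
is decreasing, and equals $49/9-2e>0$ at $\rho=1$. Hence
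\begin{equation}\label{eq:delta}
\delta(\rho)\le\rho^2/3\qquad\text{for }0\le\rho\le1 .
\end{equation}

\paragraph{Arbitrary denoisers.}
If $\alpha\le0.24$, then $\rho_t\le\alpha^2J<0.76$ for all $t$. By \eqref{eq:gap} and \eqref{eq:delta}, a positive limit would require $(1-\pi\alpha)^2\le0.76^2/12<0.05$. However, $(1-0.24\pi)^2>0.06$. This proves the last claim of the theorem.

\paragraph{Posterior mean denoisers.}
Write $\rho=\rho_{t-1}$ and $\varepsilon=\mmse(\rho)$. Then $\E U_t^2=1-\varepsilon$, $\mu_t=\alpha(1-\varepsilon)>0$ and $c_t=\varepsilon\mu_{t-1}/\sigma_{t-1,t-1}>0$. Using Stein's lemma and $1-\varepsilon\le\rho$, we obtain
\[
\|\bar U_t\|^2=1-\varepsilon-\rho\varepsilon^2\le\rho(1-\varepsilon^2)\le2\rho(1-\varepsilon).
\]
Recall that $H_t=\alpha\bar U_t/\mu_t$. Since $1-\varepsilon\ge\rho/(1+\rho)$, it follows that
\begin{equation}\label{eq:pm}
\frac1{\theta_t}=\frac{1-\varepsilon}{\rho\varepsilon}=1+\frac{\delta(\rho_{t-1})}{\rho_{t-1}},\qquad
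\|H_t\|^2\le2(1+\rho_{t-1})\le2(1+\alpha^2J).
\end{equation}
In particular, $0<\theta_t\le1$. If $\alpha>1/\pi$, then \eqref{eq:v} and \eqref{eq:Qup} show that $\|v_t\|=\rho_t^{-1/2}$ is bounded. This proves (b).

\paragraph{The exact rate.}
Now let $\alpha\le0.24$, and put
\[
s_t=\frac{\mu_t}{D_{t,1}}=\frac{\mu_1\alpha^{t-1}}{\theta_2\cdots\theta_t},\qquad
\nu_t=\frac{\sqrt{\sigma_{t,t}}}{D_{t,1}},\qquad\text{so that}\qquad\sqrt{\rho_t}=\frac{s_t}{\nu_t}.
\]
Let $\beta=\alpha(1+0.76/3)$, and note that $\beta<0.301<1/\pi$. By \eqref{eq:delta} and \eqref{eq:pm}, both $s_t$ and $\|\bar U_t\|/D_{t,1}$ are $O(\beta^t)$. We claim that
\begin{equation}\label{eq:nu}
\lim_{t\to\infty}\nu_t^{1/t}=1/\pi .
\end{equation}
Given this, $\limsup_t\rho_t^{1/(2t)}\le\pi\beta<1$. Thus $\rho_t\to0$, and $\theta_t\to1$ by \eqref{eq:delta} and \eqref{eq:pm}. Hence $s_t^{1/t}\to\alpha$, which proves (a).

For the upper bound in \eqref{eq:nu}, fix $r<\pi$. We have $T_t=\alpha^t(T_0-\sum_{k<t}\alpha^{-k}Q_k)$ and $\alpha<\beta<1/r$. So \eqref{eq:V} and \eqref{eq:Qup} give
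\[
\nu_t\le\|T_t\|+C\sum_{j=2}^t\beta^j\|Q_{t-j+1}\|=O(r^{-t}).
\]

For the lower bound, we use \eqref{eq:low} with $t_0=2$. It suffices to show that $\liminf_t\|y_t\|^{1/t}\ge1/\pi$. Here $\xi_j=O(\beta^j)$, so $\xi(w)$ is holomorphic for $|w|<1/\beta$, and it is not identically zero. Fix $r$ with $\pi<r<\min(1/\beta,2\pi)$, and write $x=\frac12\tanh(\omega/2)$. For small real $\omega$, the only poles of $Q(\cdot,x)$ in $|w|\le r$ are simple poles at $\omega\pm i\pi$.

Choose a compact interval $\mathcal I$ of positive length, arbitrarily close to $0$, on which $\xi(\omega+i\pi)\ne0$ and $|\omega+i\pi|<r$. Applying the residue theorem to \eqref{eq:Y} gives, uniformly for $\omega\in\mathcal I$,
\[
y_t(x)=-2\,{\rm Re}\,\frac{\xi(w)}{K'(w)\,w^{t+3}}\bigg|_{w=\omega+i\pi}+O(r^{-t}).
\]
The argument of this fraction has derivative $\pi(t+3)/(\omega^2+\pi^2)+O(1)$ in $\omega$. For large $t$, its cosine therefore has absolute value at least $1/2$ on a subset of $\mathcal I$ whose length is bounded below. In the variable $\omega$, the law of $\Lambda$ has a positive continuous density. Hence
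\[
\liminf_{t\to\infty}\|y_t\|^{1/t}\ge\frac1{\max_{\omega\in\mathcal I}|\omega+i\pi|}.
\]
Letting $\mathcal I$ approach $0$ proves \eqref{eq:nu}. \qed

\end{document}
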